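\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\def\rea{\mathbb{R}}
\def\calm{\mathcal{M}}
\def\frg{\mathfrak{g}}
\def\frk{\mathfrak{k}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{The Exact Data Rate for Tracking Bounded References with a
Time-Invariant Strong Control Contraction Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Yi and Manchester showed that a strong control contraction metric (CCM)
on an embedded manifold yields a sampled-data tracking controller, given exact
measurements and a long enough sampling period. We prove that, for smooth
systems on complete manifolds, the same conditions give global exponential
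tracking from one finite binary word per sample, at arbitrary sampling
instants and with no loss in the decay rate. When the system and the metric are
time-invariant, and the reference state and the sampling gaps are bounded, we
determine the exact bit-rate threshold for estimates that are uniform in the
initial time and in the scale of the initial error. The reference need not be
periodic or hyperbolic, and its input may be unbounded. If the group generated
by the input fields acts locally freely, the threshold is given by the singular
values of the variational system. Otherwise it can be strictly smaller.
One additional linear matrix inequality certifies a rate for all references
in a compact set.
\end{abstract}

{\keywords nonlinear systems, contraction analysis, Lie groups, tracking
control, data-rate theorems}

\section{Introduction}

Contraction analysis deduces the convergence of trajectories from the
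variational dynamics \cite{LS}. The control contraction metrics (CCMs) of
Manchester and Slotine \cite{MS} turn it into a design method: one metric,
found by convex optimization, yields a controller for every feasible
reference. The method has been carried over to Finsler manifolds \cite{CM},
to embedded submanifolds and Lie groups \cite{WYM}, and to robust learned
control on Lie groups \cite{LQL}.

The main result of \cite{WYM} provides open-loop and sampled-data controllers
from a strong CCM, that is, one for which the input fields are Killing. Its
sampled-data controller needs only geodesics of the ambient metric. In
exchange, the sampling period must be long and the guaranteed decay is slower
than that of the CCM. Arbitrary sampling instants are allowed in \cite{MS},
using a geodesic of the CCM at each of them. Both controllers read the state
exactly, so neither says how much information tracking requires.

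That question is answered for linear systems \cite{NE,Col} and, locally, for
equilibria \cite{NEMM} and hyperbolic periodic orbits \cite{Kaw}. There is
also a formula for the invariance of hyperbolic control sets \cite{DK}. Global
results for nonlinear systems give sufficient rates \cite{LH}, or upper and
lower bounds that differ in general \cite{Col,CH}. For state estimation, exact
rates are known in terms of singular values \cite{MP,BJ}. We know of no exact
rate for global tracking of a general reference. This paper makes three
contributions.

\begin{itemize}
\item[1.] Under the CCM conditions of \cite{WYM}, a finite word per sample
suffices, at arbitrary sampling instants. The decay rate is that of the CCM,
and only ambient geodesics are needed (Theorem~\ref{thm:main}(a)).

\item[2.] For time-invariant data, bounded references and bounded sampling
gaps, we find the exact threshold for the bit rate, uniformly in the initial
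time and the scale of the error (Theorem~\ref{thm:main}(b),(c)). It has a
convex upper bound (Proposition~\ref{prop:lmi}).

\item[3.] When the isotropy of the group generated by the inputs has constant
dimension on the closure of the reference, we express the threshold through
linear systems along the reference (Theorem~\ref{thm:group}). For the $SE(3)$
example of \cite{WYM} and decay rate $\lambda$, it is $3\lambda/\ln2$ for
every reference.
\end{itemize}

Several ingredients are borrowed. The control law along a curve is from
\cite{MS,WYM}, and a curve is used as controller memory in \cite{WM}. Coding by
shrinking coverings and lower bounds by volume counting are standard
\cite{NE,LH,Col}, and the singular value function is used as in \cite{MP,BJ}.
Averaging by fast rotations comes from vibrational control \cite{Mee,CDI}.

{\it Notations:} $\log$ is to base $2$ and $a^+=\max\{a,0\}$. The Lie
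derivative is $\mathcal L$, and $\nabla$ is the Levi-Civita connection. For a
linear map $\Psi$ between $q$-dimensional Euclidean spaces, with singular
values $\sigma_j$, put
\[
\omega(\Psi)=\prod_{j=1}^q\max\{1,\sigma_j\}=\|{\wedge}\Psi\|,
\qquad {\wedge}\Psi=\bigoplus_{k=0}^q{\wedge}^k\Psi .
\]
Thus $\omega$ is submultiplicative and $\log\omega$ is Lipschitz. Positive
constants $c,C$ may change from line to line, and $C_T$ may depend on $T$.

\section{Preliminaries}

Let $(\calm,g_0)$ be a connected complete Riemannian manifold of dimension
$q$, for instance a component of a constraint set in $\rea^n$ with the induced
metric. Consider
\begin{equation}\label{sys}
\dot x=f(x,t)+B(x,t)u,\qquad B=[b_1,\dots,b_m],
\end{equation}
with smooth $f,b_i$ and locally integrable inputs. A solution together with its
input is a \emph{feasible pair}. A \emph{reference} is a feasible pair
$(x_\star,u_\star)$ on $[0,\infty)$.

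Let $g$ be a smooth, possibly time-varying, metric, and let
$H=\frac12(\partial_tg+\mathcal L_fg)$. Norms, lengths and the distance $d$
refer to $g$ at the current time. In intrinsic form, the conditions of
\cite{WYM} for a \emph{strong CCM} with rate $\lambda>0$ read as follows.
\begin{itemize}
\item[\bf A0] $a_1g_0\le g\le a_2g_0$ for some $a_1,a_2>0$.
\item[\bf A1] $H(v,v)<-\lambda|v|^2$ whenever $v\neq0$ and $g(b_i,v)=0$ for
all $i$.
\item[\bf A2] $\mathcal L_{b_i}g=0$ for all $i$.
\end{itemize}
We do not assume the global frame, {\bf A3}, of \cite{WYM}. Put
$\kappa=\sqrt{a_2/a_1}$. A minimizing $g_0$-geodesic from $x$ to $y$ has length
at most $\kappa d(x,y)$.

By Finsler's lemma and a partition of unity, there is a smooth $\rho\ge0$ with
\begin{equation}\label{rho}
2H(v,v)+2\lambda|v|^2\le\rho\sum_i g(b_i,v)^2 .
\end{equation}
We take $\rho$ time-invariant when the data are. Let $c(t,\sigma)$ be a family
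of solutions with inputs $U(t,\sigma)$, and write $c'=\partial_\sigma c$.
Then {\bf A2} gives
\begin{equation}\label{energy}
\partial_t|c'|^2=2H(c',c')+2\sum_i(\partial_\sigma U_i)\,g(b_i,c').
\end{equation}
Given a feasible pair $(y,w)$, the law of \cite{MS,WYM} moves a curve
$c(t,\cdot):[0,1]\to\calm$ with $c(t,0)=y(t)$ by
\begin{equation}\label{path}
\begin{aligned}
\partial_tc&=f(c,t)+B(c,t)U,\\
U_i(t,\sigma)&=w_i(t)-\tfrac12\int_0^\sigma\rho\,g(b_i,c')\,d\sigma' .
\end{aligned}
\end{equation}
This flow is well posed and shortens the curve at rate $\lambda$
(Lemma~\ref{lem:path}).

\vspace{.4em}
\noindent\textbf{Problem set.} Fix a reference. A \emph{controller} is any rule
that assigns an input on $[t_0,\infty)$ to each initial time $t_0\ge0$ and
initial state. This includes feedback with memory. Write
$d_0=d(x(t_0),x_\star(t_0))$. The controller \emph{tracks with overshoot $K$}
if every solution is forward complete and
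\begin{equation}\label{track}
d(x(t),x_\star(t))\le Ke^{-\lambda(t-t_0)}d_0,\qquad t\ge t_0 .
\end{equation}
It has \emph{bounded corrections} if $|u-u_\star|$ is bounded uniformly over
all $t_0$ and all initial states with $d_0\le1$.

For $r\in2^{\mathbb Z}$, the \emph{shell} of radius $r$ is the set of initial
states with $r/2<d_0\le r$. The controller \emph{has rate $R$} if there is $C$
such that, for all $t_0$, $T$ and $r\le1$, it issues at most $C2^{RT}$ different
inputs on $[t_0,t_0+T]$ from that shell. We seek the least rate compatible
with \eqref{track}.

Our constructions are of the following kind. Sampling instants
$t_0<t_1<\dots\to\infty$ are prescribed. In a \emph{digital controller}, a
sensor reads $x(t_i)$ and sends a finite binary word. The input on
$[t_i,t_{i+1})$ depends only on the reference and on the words sent up to
$t_i$. The controller \emph{uses an $R$-bit channel} if
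\begin{itemize}
\item the first word consists of the integer $\log r$ of the shell, followed by
a number of bits that is bounded uniformly in $t_0$ and in $r\le\bar r$, for
each $\bar r$;
\item for $i\ge1$, the word at $t_i$ has
$\lfloor R(t_i-t_0)\rfloor-\lfloor R(t_{i-1}-t_0)\rfloor$ bits.
\end{itemize}
Such a controller has rate $R$. If the sampling gaps are at most $1/R$, every
word after the first has at most one bit.

\section{Data Rates from Control Contraction Metrics}

\subsection{General results}

The statements about rates use one more assumption.
\begin{itemize}
\item[\bf A4] $f$, $B$ and $g$ do not depend on $t$, and the closure $\Gamma$
of $\{x_\star(t):t\ge0\}$ is compact.
\end{itemize}
No bound is placed on $u_\star$. For a feasible pair $(y,w)$ on $[s,s+T]$, let
$\Phi$ be the differential at $y(s)$ of the flow from $s$ to $s+T$ under the
input $w$. Put $J(y,w)=\log\omega(e^{\lambda T}\Phi)$. For pairs on
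$[s,s+T]$ define
\begin{align*}
J_\star(s,T)&=J(x_\star,u_\star),\\
J_0(s,T)&=\sup_{\delta>0}\ \inf\{J(y,w):\max_t d(y,x_\star)\le\delta\},
\end{align*}
and set
\begin{equation}\label{h}
\begin{aligned}
h_\star&=\limsup_{T\to\infty}\ \sup_{s\ge0}\ J_\star(s,T)/T,\\
h&=\limsup_{T\to\infty}\ \sup_{s\ge0}\ J_0(s,T)/T .
\end{aligned}
\end{equation}
By \eqref{energy}, {\bf A4} implies $0\le h\le h_\star<\infty$. At an
equilibrium with constant input and Jacobian eigenvalues $\mu_j$, $h_\star$ is
the familiar quantity $\sum_j({\rm Re}\,\mu_j+\lambda)^+/\ln2$.
Section~\ref{sec:group} evaluates $h$.

\begin{thm}\label{thm:main}
Assume {\bf A0}--{\bf A2}. Fix a reference and $\varepsilon\in(0,1]$.
\begin{itemize}
\item[(a)] For arbitrary sampling instants, there is a digital controller that
tracks with overshoot $\kappa+\varepsilon$ and computes geodesics of $g_0$
only. With one geodesic of $g$ at time $t_0$, the overshoot is $1+\varepsilon$.
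\item[(b)] Assume also {\bf A4}, and let the sampling gaps be at most $\tau$.
For every $R>h$, the controller in (a) can be chosen to use an $R$-bit channel.
For $R>h_\star$, it can in addition be chosen to have bounded corrections and,
apart from constants fixed offline, to use no future values of the reference.
\item[(c)] Assume also {\bf A4}. Every controller that tracks with some
overshoot and has rate $R$ satisfies $R\ge h$. If it has bounded corrections
and $B$ has rank $m$ on $\Gamma$, then $R\ge h_\star$.
\end{itemize}
\end{thm}

\begin{proof}
If $d_0=0$, a reserved word selects $u=u_\star$. Otherwise the sensor first
sends $\log r$, where $r/2<d_0\le r$. All choices below follow rules shared by
the sensor and the actuator.

1) \emph{The control law.} Choose update times $s_0=t_0<s_1<\cdots$ among the
sampling instants. Put $I_k=[s_k,s_{k+1}]$, $T_k=s_{k+1}-s_k$, and
\begin{gather*}
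\theta=\frac{\varepsilon r}{20\kappa},\qquad D=2\kappa\max\{r,1\},\\
\varepsilon_k=\theta\,2^{-k}e^{-\lambda(s_{k+1}-t_0)} .
\end{gather*}
Let $L_k\ge0$ satisfy $H\le L_kg$ on the compact tube
$\{(x,t):t\in I_k,\ d(x,x_\star(t))\le D\}$.

We use the following \emph{comparison}. Suppose a solution $z$ stays within
$D-2\theta$ of $x_\star$ on $I_k$, and $d(p,z(s_k))=e\le\theta e^{-L_kT_k}$.
Then the solution from $p$ with the same input exists on $I_k$ and stays within
$e^{L_kT_k}e$ of $z$. To see this, transport a shortest curve from $z(s_k)$ to
$p$ with that input. By \eqref{energy} its length grows at rate at most $L_k$
inside the tube. It therefore stays at most $\theta$, and the curve cannot
leave the tube.

On $I_k$ the actuator uses a feasible pair $(y_k,w_k)$, called the
\emph{guide}, and an estimate $z_k$ such that
\begin{equation}\label{tol}
\max_{I_k}d(y_k,x_\star)\le\varepsilon_k,\quad
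d(z_k,x(s_k))\le e^{-L_kT_k}\varepsilon_k .
\end{equation}
It stores a curve, initially a minimizing $g_0$-geodesic from $y_0(s_0)$ to
$z_0$. On $I_k$ it moves the curve by \eqref{path} with $(y,w)=(y_k,w_k)$ and
applies $u=U(t,1)$. At $s_{k+1}$ it extends both ends by minimizing
$g_0$-geodesics, so that the curve joins $y_{k+1}(s_{k+1})$ to $z_{k+1}$. The
extended curve is reparametrized to be $C^1$, with zero speed at the joints.

Let $\ell(t)$ be the length of the curve. Suppose \eqref{tol} holds up to index
$k$. We claim that on $I_k$
\begin{equation}\label{len}
\ell(t)\le(\kappa d_0+8\kappa\theta)e^{-\lambda(t-t_0)},\quad
d(x(t),c(t,1))\le\varepsilon_k ,
\end{equation}
and argue by induction. Initially $\ell\le\kappa d_0+2\kappa\theta$. Between
updates $e^{\lambda(t-t_0)}\ell$ does not increase, by Lemma~\ref{lem:path}.
At $s_j$, $1\le j\le k$, the length increases by at most
$2\kappa(\varepsilon_{j-1}+\varepsilon_j)\le3\kappa\varepsilon_{j-1}$. So
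$e^{\lambda(t-t_0)}\ell$ increases by at most $3\kappa\theta2^{1-j}$, and these
increments sum to at most $6\kappa\theta$. This proves the first inequality.
Since $\kappa d_0+10\kappa\theta\le D-2\theta$, the comparison applies to the
solution $c(t,1)$ and gives the second.

Consequently, on $I_k$,
\[
d(x,x_\star)\le\ell+2\varepsilon_k
\le(\kappa d_0+10\kappa\theta)e^{-\lambda(t-t_0)} .
\]
As $10\kappa\theta\le\varepsilon d_0$, this is \eqref{track} with
$K=\kappa+\varepsilon$. If the first curve is a minimizing $g$-geodesic,
$\kappa d_0$ is replaced by $d_0$.

2) \emph{Proof of (a).} Take $s_k=t_k$ and $(y_k,w_k)=(x_\star,u_\star)$. By
induction, $x(t_k)$ lies in the compact ball of radius $D$ about
$x_\star(t_k)$. The sensor sends the index of a nearest point $z_k$ in a finite
$e^{-L_kT_k}\varepsilon_k$-net of this ball.

3) \emph{Proof of (b).} Fix $h<R'<R$. Let $\mathbb B$ be the unit ball of
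$\rea^q$. For any matrix $\Psi$, the set $\Psi\mathbb B+\mathbb B$ lies in a
box with half-sides $2\max\{1,\sigma_j(\Psi)\}$. Hence it is covered by
$C_q\,\omega(\Psi)$ sets of diameter $1/8$, where $C_q$ depends only on $q$.
Choose $T$ so large that $J_0(s,T')<R'T'$ for all $s$ and all $T'\ge T$, and
\begin{equation}\label{budget}
C_q2^{R'\bar T}\le2^{RT-1},\qquad \bar T:=T+\tau .
\end{equation}
Let $s_{k+1}$ be the first sampling instant at or after $s_k+T$. Then
$T\le T_k\le\bar T$, and the words sent in $(s_k,s_{k+1}]$ carry at least
$RT-1$ bits. By the definition of $J_0$, there are guides within
$\min\{\varepsilon_k,1\}$ of $x_\star$ with $J(y_k,w_k)\le R'T_k$.

By {\bf A4} we may take all $L_k$ equal to a constant $L$ that depends only on
$D$. Let $\varphi_k$ be the flow over $I_k$ under the applied input, and put
\[
e_k=\tfrac12e^{-2(L+\lambda)\bar T}\,\theta\,2^{-k}e^{-\lambda(s_k-t_0)} .
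\]
The sensor will select points $p_k$ with $d(p_k,x(s_k))\le e_k$. The actuator
will know $p_0$ at time $s_0$, and $p_k$ by time $s_{k+1}$. It sets $z_0=p_0$
and $z_k=\varphi_{k-1}(p_{k-1})$. The comparison gives
\[
d(z_k,x(s_k))\le e^{L\bar T}e_{k-1}\le e^{-L\bar T}\varepsilon_k
\qquad(k\ge1),
\]
and $e_0\le e^{-L\bar T}\varepsilon_0$. So \eqref{tol} holds at each stage for
which the required point has been supplied.

Fix $\delta>0$ so small that \eqref{pert} in Lemma~\ref{lem:coord} holds on
intervals of length at most $\bar T$, with
$C_{\bar T}\delta\,e^{\lambda\bar T}\le1$. The stored curve lies within $D$ of
$\Gamma$, so \eqref{path} gives $|u-w_k|\le C\ell(t)$, with $C$ depending only
on $D$. By \eqref{len} there is $k_0$, depending only on $D$, such that on
$I_k$, for $k\ge k_0$,
\[
d(x,y_k)+3e_k\le\delta,\qquad \|B(u-w_k)\|_{C^1}\le\delta .
\]

The first word names a point $p_0$ within $e^{-Lk_0\bar T}e_{k_0}$ of $x(t_0)$.
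This precision is at least $cr$, with $c$ depending only on $D$. Balls of radius
$r\le\bar r$ centered in $\Gamma$ have $cr$-nets of bounded size, so the first
word has the required form. For $1\le k\le k_0$ take $p_k=z_k$. The comparison
gives $d(p_k,x(s_k))\le e_{k_0}\le e_k$, and nothing needs to be sent.

Now let $k\ge k_0$. Use the coordinates of Lemma~\ref{lem:coord} along
$(y_k,w_k)$. Let $\psi$ represent $\varphi_k$, let $v_k$ represent $p_k$, and
put $\Psi=e^{\lambda T_k}\Phi$, with $\Phi$ taken along the guide. The state
$x(s_k)$ is represented by a point $v\in v_k+2e_k\mathbb B$. This ball lies in
$\delta\mathbb B$, so \eqref{pert} gives
\[
e^{\lambda T_k}\big(\psi(v)-\psi(v_k)\big)\in2e_k(\Psi\mathbb B+\mathbb B).
\]
The charts are $2$-bi-Lipschitz. Hence $x(s_{k+1})$ lies in one of at most
$C_q2^{R'\bar T}$ sets of diameter at most $\frac12e_ke^{-\lambda T_k}=e_{k+1}$.
Both sides can compute these sets at time $s_{k+1}$ and fix a point in each.
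The sensor takes as $p_{k+1}$ the point of a set containing $x(s_{k+1})$. By
\eqref{budget}, its index is transmitted by time $s_{k+2}$. This closes the
induction.

If $R>h_\star$, take $R'>h_\star$, choose $T$ using $J_\star$ in place of $J_0$,
and use the reference as every guide. Given $T$, $\delta$, $L$ and $k_0$, the
scheme then involves only past and present values of the reference. Moreover,
$|u-u_\star|\le C\ell(t)\le Ce^{-\lambda(t-t_0)}d_0$ for $d_0\le1$.

4) \emph{Proof of (c).} Fix $s$ and $T$, start the controller at $t_0=s$, and
let $r$ be small. Consider the states of the shell that receive one given input
$u$ on $[s,s+T]$. Let $y$ be the trajectory of one of them, and use the
coordinates of Lemma~\ref{lem:coord} along $(y,u)$. By \eqref{track}, each of
these trajectories satisfies $|v(t)|\le2Kre^{-\lambda(t-s)}$. It also solves
$\dot v=A(t)v+O(|v|^2)$, with constants independent of $u$. Thus
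\[
|v(s+T)-\Phi v(s)|\le C_TK^2r^2 .
\]
For small $r$ it follows that $|v(s)|\le3Kr$ and
$|e^{\lambda T}\Phi v(s)|\le3Kr$. These conditions confine $v(s)$ to a box of
volume $(6Kr)^q2^{-J(y,u)}$.

The shell has volume at least $cr^q$ and is covered by at most $C2^{RT}$ such
sets. Hence some issued pair $(y,u)$, which lies within $Kr$ of $x_\star$,
satisfies
\begin{equation}\label{count}
J(y,u)\le RT+C,
\end{equation}
with $C$ independent of $s$, $T$ and $r$. Letting $r\to0$ gives
$J_0(s,T)\le RT+C$. Therefore $h\le R$.

For the last assertion, take pairs $(y_n,u_n)$ satisfying \eqref{count} with
$r\to0$. Then $y_n\to x_\star$ uniformly and $\tilde u_n=u_n-u_\star$ is
bounded. In the coordinates along the reference,
\[
\dot v_n=F(t,v_n)+\tilde B(t,v_n)\tilde u_n,\qquad v_n\to0 .
\]
Integration shows that $\tilde B(\cdot,0)\tilde u_n\to0$ weak-$*$ in
$L^\infty[s,s+T]$. Since $\tilde B(t,0)$ has a bounded left inverse,
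$\tilde u_n\to0$ weak-$*$. The coefficient matrices of the variational equations
are thus bounded and converge weak-$*$ to $A$. Their transition matrices are
equicontinuous, and every uniform limit solves the equation with coefficient
$A$. So $J(y_n,u_n)\to J_\star(s,T)$, and \eqref{count} gives $h_\star\le R$.
\end{proof}

\begin{rem}
The controller of \cite{WYM} discards its curve at each sample. This costs a
constant factor each time and forces a long sampling period. Here the curve is
kept, and the factor $\kappa$ multiplies only a summable series of corrections.
\end{rem}

\subsection{Convexified conditions}

The multiplier in \eqref{rho} already bounds the rate, for all references at
once.

\begin{prop}\label{prop:lmi}
Assume {\bf A0}--{\bf A2} with time-invariant data. Let $Q\subset\calm$ be
compact, and suppose that
\begin{equation}\label{Rbar}
\rho\sum_i|b_i|^2\le2\bar R\ln2\quad\text{on }Q .
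\end{equation}
Then $h\le h_\star\le\bar R$ for every reference in $Q$. For $R>\bar R$ and
sampling gaps at most $\tau$, a single digital controller, causal in the
reference and using an $R$-bit channel, tracks all these references with
overshoot $\kappa+\varepsilon$.
\end{prop}

\begin{proof}
In the frames of Lemma~\ref{lem:coord} along the reference, \eqref{rho} reads
$A+A^\top+2\lambda I\le\rho\tilde B\tilde B^\top$. Under
$\dot v=(A+\lambda I)v$, the logarithmic derivative of the volume of a
$k$-dimensional parallelepiped is $\Tr\,P(A+\lambda I)$, where $P$ is the
orthogonal projector onto its span. This is at most
$\frac12\rho\Tr\tilde B\tilde B^\top\le\bar R\ln2$. Hence
$J_\star(s,T)\le\bar RT$ for all $s$ and $T$. In part 3) of the preceding proof,
with $Q$ in place of $\Gamma$, all constants can therefore be chosen
independently of the reference.
\end{proof}

Suppose that $S$ is a global frame, as on a Lie group. Write $B=SE$, and let
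$W^{-1}$ be the matrix of $g$ in this frame. For a vector field $X$, let $D_X$
be the derivative along $X$, and define $S_X$ by $[X,S]=-SS_X$. In \cite{WYM},
{\bf A1} and {\bf A2} take the form
\begin{gather*}
-D_fW+S_fW+WS_f^\top+2\lambda W<\rho EE^\top,\\
-D_{b_i}W+S_{b_i}W+WS_{b_i}^\top=0 ,
\end{gather*}
and this $\rho$ satisfies \eqref{rho}. Since $\sum_i|b_i|^2=\Tr E^\top W^{-1}E$,
a Schur complement turns \eqref{Rbar} into the existence of $Z(x)$ with
\[
\begin{bmatrix}Z&\sqrt\rho\,E^\top\\ \sqrt\rho\,E&W\end{bmatrix}\ge0,
\qquad \Tr Z\le2\bar R\ln2\quad\text{on }Q .
\]
For fixed $\rho$ and $\lambda$, the minimization of $\bar R$ is convex in
$(W,Z,\bar R)$.

\begin{rem}
The bound is sharp for $\dot x=Ax+Bu$ when $(A_\lambda,B)$ is stabilizable,
where $A_\lambda=A+\lambda I$ (compare \cite{BMF}). Take $\rho=1$, and let the
metric be the stabilizing solution of
$A_\lambda^\top P+PA_\lambda-PBB^\top P+\nu I=0$, $\nu>0$. Then
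$\Tr B^\top PB=\Tr A_\lambda-\Tr(A_\lambda-BB^\top P)$. The closed-loop
eigenvalues are the stable eigenvalues of the Hamiltonian matrix, whose spectrum
tends to $\pm{\rm spec}\,A_\lambda$ as $\nu\to0$. Hence
$\Tr B^\top PB\to2h_\star\ln2$.
\end{rem}

\subsection{Data rates and the Lie group of the inputs}\label{sec:group}

Assume {\bf A0}--{\bf A2} and {\bf A4}. The fields $b_i$ generate a
finite-dimensional Lie algebra $\frg$ of complete Killing fields, and a
connected Lie group $G$ of isometries \cite[Ch.~VI]{KN}. The \emph{isotropy
algebra} at $x$ is $\frk_x=\{\xi\in\frg:\xi(x)=0\}$. It is trivial, for
example, when the $b_i$ are all left-invariant, or all right-invariant, on a
Lie group.

Call an integrable curve $\xi:[s,s+T]\to\frg$ \emph{admissible} if
$\xi_t\in\frk_{x_\star(t)}$ for almost all $t$. Then $x_\star$ is a trajectory of
$f+Bu_\star+\xi_t$. Let $\Phi^\xi$ be the differential of the flow of this field
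over $[s,s+T]$ at $x_\star(s)$.

\begin{thm}\label{thm:group}
Assume {\bf A0}--{\bf A2} and {\bf A4}, and let $\dim\frk_x$ be constant on
$\Gamma$.
\begin{itemize}
\item[(a)] $J_0(s,T)=\inf_\xi\log\omega(e^{\lambda T}\Phi^\xi)$, where $\xi$
ranges over admissible curves.
\item[(b)] If $\frk_x=\{0\}$ on $\Gamma$, then $h=h_\star$, and the lower bound
holds already at one fixed scale. Namely, let $r,K,C>0$. Suppose that for all
$t_0$ and $T$ there are at most $C2^{RT}$ inputs such that each initial state
with $d_0\le r$ satisfies, under one of them,
\begin{equation}\label{funnel}
d(x(t),x_\star(t))\le Ke^{-\lambda(t-t_0)}\ \text{ on }[t_0,t_0+T].
\end{equation}
Then $R\ge h_\star$.
\item[(c)] If $q\ge2$ and $\dim\frk_x=q(q-1)/2$ on $\Gamma$, then
\[
J_0(s,T)=\frac1{\ln2}
\Big(\int_s^{s+T}\!\big(q\lambda+\dv f(x_\star)\big)\,dt\Big)^+ .
\]
\end{itemize}
\end{thm}

\begin{proof}
1) \emph{Proof of (a).} By Lemma~\ref{lem:shadow}(i), for each pair $(y,u)$
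within $\delta$ of $x_\star$, the number $J(y,u)$ is within $C_T\delta$ of
$\log\omega(e^{\lambda T}\Phi^\xi)$ for some admissible $\xi$. Here we use that
$\log\omega$ is Lipschitz and that the differentials of the charts are within
$O(|v|)$ of isometries. By Lemma~\ref{lem:shadow}(ii), every admissible $\xi$ is
approximated in this way by pairs arbitrarily close to $x_\star$. Let
$\delta\to0$.

2) \emph{Proof of (b).} Only $\xi=0$ is admissible, so $h=h_\star$. For the
second assertion we may assume $h_\star>0$. We use the coordinates of
Lemma~\ref{lem:coord} along the reference.

For $S\ge0$, the function $a_S(T)=\sup_{s\ge S}J_\star(s,T)$ is subadditive and
at most $CT$. Since $A$ is bounded, shifting a time window by $S$ changes
$J_\star$ by at most $CS$. By Fekete's lemma,
$\lim_Ta_S(T)/T=\inf_Ta_S(T)/T=h_\star$ for every $S$. Fix $\beta\in(0,1)$ and
$\nu>0$ with $2^\nu<e^{\lambda\beta}$. Then
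\begin{equation}\label{unif}
2^{J_\star(s,T)}\le C_\nu2^{(h_\star+\nu)T}\quad\text{for all }s,T\ge0 .
\end{equation}
Moreover, for each integer $T\ge1$ there is $s\ge\beta T$ with
$\bar\omega:=2^{J_\star(s,T)}\ge2^{h_\star T-1}$. Take $T$ large, and apply the
hypothesis on $[t_0,s+T]$ with $t_0=s-\beta T$.

Fix one of the inputs that achieves \eqref{funnel} for some initial state. On
$[s,s+T]$ that trajectory is within $\delta=Ke^{-\lambda\beta T}$ of $x_\star$.
Let $\psi_j$ represent the flow under this input over $[s+j,s+j+1]$, and let
$\Phi_j$ be the transition matrix of $A$ over that interval. By
Lemma~\ref{lem:shadow}(i),
\begin{equation}\label{onestep}
\|D\psi_j(v)-\Phi_j\|\le C\delta\qquad(|v|\le\delta).
\end{equation}
Put $\Psi=e^{\lambda T}\Phi_{T-1}\cdots\Phi_0$. Let $\tilde\Psi$ be any product
obtained from it by perturbing each $\Phi_j$ by at most $C\delta$. Expand
${\wedge}\tilde\Psi$ in the perturbations. A term with $n$ perturbations has
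$n+1$ unperturbed stretches, each bounded by \eqref{unif}. Hence
\[
\|{\wedge}\tilde\Psi-{\wedge}\Psi\|
\le C_\nu2^{(h_\star+\nu)T}\big[(1+CC_\nu\delta)^T-1\big].
\]
By the choice of $\nu$, this is at most $\bar\omega/2$ for large $T$.

Let $\mathcal E$ be the span of the right singular vectors of $\Psi$ with
singular value greater than one. Let $\pi$ be the orthogonal projector onto
$\Psi\mathcal E$. The determinant of $\pi\tilde\Psi|_{\mathcal E}$ is a matrix
entry of ${\wedge}\tilde\Psi$ in orthonormal bases, so
\begin{equation}\label{det}
|\det(\pi\tilde\Psi|_{\mathcal E})|\ge\bar\omega/2 .
\end{equation}

Let $Y$ be the compact set of $v\in\delta\mathbb B$ whose successive images
under the $\psi_j$ stay in $\delta\mathbb B$ and end in
$\delta e^{-\lambda T}\mathbb B$. Put
$\psi=\psi_{T-1}\circ\dots\circ\psi_0$. By \eqref{onestep}, $e^{\lambda T}D\psi$
is a product $\tilde\Psi$ at each point of $Y$. By the mean value formula, also
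$e^{\lambda T}(\psi(v)-\psi(v'))=\tilde\Psi(v-v')$ for $v,v'\in Y$, with some
such product. So by \eqref{det}, on each slice of $Y$ parallel to $\mathcal E$,
the map $e^{\lambda T}\pi\psi$ is injective and has Jacobian at least
$\bar\omega/2$. Its image lies in the unit ball. The change of variables formula
and Fubini's theorem give ${\rm vol}\,Y\le C/\bar\omega$.

Every initial state that satisfies \eqref{funnel} under this input is in $Y$ at
time $s$. Killing fields have zero divergence, and $\dv f$ is bounded within
distance $K$ of $\Gamma$. So these initial states have volume at most
$Ce^{C_1\beta T}/\bar\omega$, with $C_1$ independent of $\beta$ and $T$. The ball
of radius $r$ has volume at least $c$. Therefore
\[
C2^{R(1+\beta)T}\ge c\,e^{-C_1\beta T}2^{h_\star T}.
\]
Let $T\to\infty$ and then $\beta\to0$.

3) \emph{Proof of (c).} We have $\omega(\Psi)\ge\max\{1,|\det\Psi|\}$ and
$|\det\Phi^\xi|=\exp\int\dv f(x_\star)\,dt$. With (a), this gives ``$\ge$''.

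A Killing field vanishing at $x$ is determined by the skew map $\nabla\xi(x)$,
so here these maps fill $\mathfrak{so}(T_x\calm)$. Let $O_t$ be the frames of
Lemma~\ref{lem:coord} along the reference. Let $\Theta(t)$ be a Lipschitz curve
in $SO(q)$ with $\Theta(s)=I$. The admissible curve with
$\nabla\xi_t=O_t\dot\Theta\Theta^{-1}O_t^{-1}$ has frames $O_t\Theta(t)$. Thus
$\Phi^\xi$ is the transition matrix of $\Theta^\top A\Theta$.

Let $\Theta$ cycle ever faster through the signed permutation matrices of
determinant one, spending equal times at each and a vanishing fraction of time
in transit. Then $\Theta^\top A\Theta$ converges weak-$*$ to the average
$\bar A$ over this finite group. The group is irreducible on $\rea^q$, so the
symmetric part of $\bar A$ is scalar, and it equals $(\dv f/q)I$. The transition
matrices converge to that of $\bar A$, whose singular values all equal
$\exp(\frac1q\int\dv f\,dt)$. This gives ``$\le$''.
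\end{proof}

{\it Example 1:} The system studied on $SE(3)$ in \cite{WYM} is
\[
\dot X=X\Omega,\qquad \dot v=-kv+Xe,
\]
on $SO(3)\times\rea^3$, with input $\Omega\in\mathfrak{so}(3)$ and $|e|=1$. Let
$0<\lambda<k$, and let $g$ be the product of the bi-invariant and Euclidean
metrics. The input fields are Killing and have trivial isotropy. Vectors
orthogonal to them have only a $v$-component, and on these $H=-kg$. So
{\bf A0}--{\bf A2} hold. Every reference is bounded.

Write $\delta X=\hat\vartheta X$, where $\hat\vartheta$ is the skew matrix of
$\vartheta\in\rea^3$. Under a common input, $\dot\vartheta=0$ and
$\delta\dot v=-k\,\delta v+\vartheta\times Xe$. Hence
\[
\Phi=\begin{bmatrix}I&0\\N&I\end{bmatrix}
\begin{bmatrix}I&0\\0&e^{-kT}I\end{bmatrix},\qquad\|N\|\le1/k .
\]
It follows that $J_\star(s,T)=3\lambda T/\ln2+O(1)$. The threshold is
$h=3\lambda/\ln2$ for every reference, however fast it rotates.

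{\it Example 2:} On Euclidean $\rea^3$ consider
\[
\dot x=f(x)+u+u\times x
\]
with any smooth $f$. The input fields generate screw motions and are Killing.
Since $\langle B(x)u,u\rangle=|u|^2$, the matrix $B$ is invertible everywhere,
and {\bf A1} holds for every $\lambda$. For $Y_a(x)=a+a\times x$ one computes
\[
[Y_a,Y_b](x)+2Y_{a\times b}(x)=(a\times b)\times x .
\]
So $\frg=\mathfrak{se}(3)$, and Theorem~\ref{thm:group}(c) applies.

Take the Lorenz field with parameters $(10,28,8/3)$. Its divergence is $-41/3$.
For $\lambda\le41/9$ we obtain $h=0$, so every bounded reference can be tracked
globally at any positive bit rate. On the other hand, the origin has the
eigenvalue $(\sqrt{1201}-11)/2>11.8$. By Theorem~\ref{thm:main}(c), a controller
with bounded corrections needs more than $17$ bits per unit time to track it.
Thus $h<h_\star$ can occur even when $B$ has full rank.

\section{Concluding remarks}

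A strong CCM gives global exponential tracking from finite words sent at
arbitrary sampling instants. For time-invariant data and bounded references,
the threshold for the bit rate is $h$. With bounded corrections and independent
input fields, it is $h_\star$. The results assume an exact model and a noiseless
channel, and the input between samples is computed from \eqref{path} rather than
held constant. We have not decided whether the threshold itself is attained, or
whether the fixed-scale bound of Theorem~\ref{thm:group}(b) holds for $h$ when
the isotropy is nontrivial.

\appendix

\begin{lem}\label{lem:path}
Assume {\bf A0}--{\bf A2}. Let $(y,w)$ be a feasible pair on $[s,s']$. For every
$C^1$ initial curve starting at $y(s)$, system \eqref{path} has a unique
solution on $[s,s']$, and
$|c'(t,\sigma)|\le e^{-\lambda(t-s)}|c'(s,\sigma)|$.
\end{lem}

\begin{proof}
Embed $\calm$ properly in some $\rea^n$. Extend $f$, $b_i$ and the one-forms
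$\rho\,g(b_i,\cdot)$ smoothly. Then \eqref{path} is a differential equation in
the Banach space $C^1([0,1],\rea^n)$. On bounded sets its right side is bounded
and Lipschitz, with constants integrable in $t$. Picard iteration gives a unique
local solution. Each $c(\cdot,\sigma)$ solves \eqref{sys}, so it stays in
$\calm$, and $c(t,0)=y(t)$. By \eqref{energy} and \eqref{rho},
$\partial_t|c'|^2\le-2\lambda|c'|^2$. By {\bf A0} and completeness, the curve
therefore remains in a compact set and is bounded in $C^1$. So the solution
extends to $[s,s']$.
\end{proof}

In the next two lemmas we assume {\bf A0}, {\bf A2} and {\bf A4}. The $C^1$ norm
of a vector field is taken on the closed $2$-neighborhood of $\Gamma$. The point
of the first lemma is that its constants do not depend on the input.

\begin{lem}\label{lem:coord}
Let $\zeta_t$ be a locally integrable curve in $\frg$, for example $Bw(t)$. Let
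$y$ be a trajectory of $f+\zeta_t$ within distance $1$ of $\Gamma$. There are
orthonormal frames $O_t$ at $y(t)$ such that, in the coordinates
$x=\exp_{y(t)}(O_tv)$, $|v|\le\delta_0$, the equation $\dot x=f+\zeta_t+V_t$
becomes
\[
\dot v=F(t,v)+\tilde V(t,v).
\]
Here $\tilde V$ represents the vector field $V_t$, $F(t,0)=0$, and
$A(t)=\partial_vF(t,0)$ is the matrix of $\nabla f$ in the frame $O_t$. The
charts are $2$-bi-Lipschitz, $|v|=d(x,y(t))$, and
$\|\partial_vF\|,\|\partial_v^2F\|\le C$.

Suppose $\|V_t\|_{C^1}\le\delta\le\delta_T$ on an interval of length at most $T$.
Let $\psi$ be the flow map in these coordinates, and $\Phi$ the transition
matrix of $A$, over that interval. Then, for $|v|\le\delta$, the solution from
$v$ stays in $C_T\delta\,\mathbb B\subset\delta_0\mathbb B$, and
\begin{equation}\label{pert}
\|D\psi(v)-\Phi\|\le C_T\delta .
\end{equation}
The constants $\delta_0,\delta_T,C,C_T$ do not depend on $\zeta$, $y$ or the
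position of the interval.
\end{lem}

\begin{proof}
For an orthonormal frame $O$ at $x$, put $\mathsf E(O,v)=\exp_x(Ov)$. The frames
within distance $1$ of $\Gamma$ form a compact set. Choose $\delta_0<1$ so that
the corresponding maps $\mathsf E(O,\cdot)$ are $2$-bi-Lipschitz normal charts
on $\delta_0\mathbb B$.

Let $\hat f$ be the horizontal lift of $f$ to the frame bundle. A Killing field
$\zeta$ has a lift $\hat\zeta$, whose flow acts on frames by differentials of
isometries. Isometries commute with $\exp$, so
$\partial_O\mathsf E\cdot\hat\zeta=\zeta\circ\mathsf E$. Let $O_t$ solve
$\dot O=\hat f(O)+\hat\zeta_t(O)$ over $y(t)$. It exists as long as $y$ does,
since the fibers are compact.

Differentiating $x=\mathsf E(O_t,v)$, we find that $\zeta_t$ cancels, and
\[
F(t,v)=(\partial_v\mathsf E)^{-1}
\big[f\circ\mathsf E-\partial_O\mathsf E\cdot\hat f\,\big](O_t,v).
\]
This is a fixed smooth function evaluated on a compact set, which gives the
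bounds. Along $\sigma\mapsto\mathsf E(O,\sigma v)$, the field
$\partial_O\mathsf E\cdot\hat f$ has initial value $f$ and zero initial covariant
derivative. Hence $F(t,v)=O_t^{-1}\nabla_{O_tv}f+O(|v|^2)$.

Gronwall's inequality now gives $|v(t)|\le C_T\delta$. The variational equation
then has coefficient $A(t)+O(C_T\delta)$, and a second application gives
\eqref{pert}.
\end{proof}

\begin{lem}\label{lem:shadow}
Let $\dim\frk_x$ be constant on $\Gamma$. For each $T$ there are $C_T,\delta_T$
such that the following hold for all $s\ge0$ and $0<\delta\le\delta_T$.
\begin{itemize}
\item[(i)] Let a feasible pair $(y,u)$ on $[s,s+T]$ stay within $\delta$ of
$x_\star$. Then there is an admissible $\xi$ such that, in the coordinates along
$x_\star$ for $\zeta=Bu_\star+\xi$, the flow map $\psi$ of the input $u$
satisfies
\begin{equation}\label{shadow}
\|D\psi(v)-\Phi^\xi\|\le C_T\delta\qquad(|v|\le\delta).
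\end{equation}
\item[(ii)] For every admissible $\xi$ there is an input $u$ that satisfies
\eqref{shadow} and whose trajectory from $x_\star(s)$ stays within $C_T\delta$
of $x_\star$.
\end{itemize}
\end{lem}

\begin{proof}
Fix an inner product on $\frg$. For $\eta\in\frg$, let $e^\eta$ be its time-one
flow. Put $\Lambda(\eta)=\int_0^1(e^{\sigma\eta})^*d\sigma$, which is a linear
map of $\frg$ with $\Lambda(0)=I$.

Let $\eta(t)$ be absolutely continuous with $\eta(s)=0$. Write the flow of $f+Bu$
as $e^{\eta(t)}\circ\chi_t$. By the variation of constants formula,
$\partial_te^{\eta}=De^\eta\cdot\Lambda(\eta)\dot\eta$. So $\chi_t$ is the flow of
$f+\zeta_t+V_t$, where
\begin{equation}\label{factor}
\zeta=(e^\eta)^*(Bu)-\Lambda(\eta)\dot\eta,\qquad V=(e^\eta)^*f-f .
\end{equation}
For small $\eta$ we have $\|V\|_{C^1}\le C|\eta|$, and in the charts $e^\eta$ is
within $C|\eta|$ of the identity in $C^1$. By Lemma~\ref{lem:coord}, both
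assertions follow if we arrange
\begin{equation}\label{goal}
\zeta=Bu_\star+\xi,\qquad \xi\text{ admissible},\qquad|\eta|\le C_T\delta .
\end{equation}

(i) The Gram operator of the evaluation map $\eta\mapsto\eta(x)$ is smooth in
$x$ and has constant rank on the compact set $\Gamma$. So its nonzero eigenvalues
are bounded away from zero there. This has two consequences. First, the
orthogonal projector $\Pi(t)$ onto $\frk_{x_\star(t)}^\perp$ is absolutely
continuous. Second, $d(e^\eta x,x)\ge c|\eta|$ for $x\in\Gamma$ and small
$\eta\perp\frk_x$.

Define $\eta$ by $\eta(s)=0$ and
\begin{multline*}
\big[\Pi\Lambda(\eta)+I-\Pi\big]\dot\eta\\
=\Pi\big[(e^\eta)^*(Bu)-Bu_\star\big]+(I-\Pi)\dot\Pi\eta .
\end{multline*}
This Carath\'eodory equation is solvable as long as $|\eta|$ stays below a fixed
constant. Applying $\Pi$ shows that $\xi=\zeta-Bu_\star$ is admissible. Applying
$I-\Pi$ shows that $n=(I-\Pi)\eta$ solves $\dot n=-\dot\Pi n$. Hence $n=0$, that
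is, $\eta\perp\frk_{x_\star}$.

Let $v(t)$ be the coordinates of $\chi_t(y(s))=e^{-\eta(t)}y(t)$. While $v$ and
$\eta$ are small, Lemma~\ref{lem:coord} and the fact that $e^\eta$ is an
isometry give
\begin{gather*}
|v(t)|\le\delta+C\int_s^t(|v|+|\eta|)\,dt',\\
c|\eta|\le d(e^\eta x_\star,y)+d(y,x_\star)\le|v|+\delta .
\end{gather*}
Gronwall's inequality yields $|v|+|\eta|\le C_T\delta$. For small $\delta_T$ the
solution therefore exists on all of $[s,s+T]$, and \eqref{goal} holds.

(ii) Let $\gamma_t\in G$ be the flow of $Bu_\star+\xi$ from time $s$, and let
$\gamma^u_t\in G$ be the flow of $Bu$. The latter solves a driftless system on
$G$ whose right-invariant input fields generate the Lie algebra. By the
Chow--Rashevskii theorem \cite[Ch.~5]{AS}, any two points of a connected open
subset of $G$ can be joined inside that subset by a piecewise constant input.
Rescaling the input gives any prescribed duration.

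Choose a connected open neighborhood $\mathcal U$ of the identity with
$\mathcal U\mathcal U^{-1}$ inside an exponential chart
$\{e^\eta:|\eta|<\delta\}$. Partition $[s,s+T]$ by times $\tau_j$ such that
$\gamma_t\in\mathcal U\gamma_{\tau_j}$ on $[\tau_j,\tau_{j+1}]$. On each such
interval, steer from $\gamma_{\tau_j}$ to $\gamma_{\tau_{j+1}}$ inside
$\mathcal U\gamma_{\tau_j}$. Then $\gamma_t^u=e^{\eta(t)}\gamma_t$, with $\eta$
absolutely continuous, $\eta(s)=0$ and $|\eta|<\delta$. Formula \eqref{factor},
applied with $f=0$, shows that $\zeta=Bu_\star+\xi$. So \eqref{goal} holds.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for
non-linear systems,'' \emph{Automatica}, vol.~34, pp.~683--696, 1998.
\bibitem{MS} I. R. Manchester and J.-J. E. Slotine, ``Control contraction
metrics: Convex and intrinsic criteria for nonlinear feedback design,''
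\emph{IEEE Trans. Autom. Control}, vol.~62, pp.~3046--3053, 2017.
\bibitem{CM} T. L. Chaffey and I. R. Manchester, ``Control contraction metrics
on Finsler manifolds,'' arXiv:1803.01034, 2018.
\bibitem{WYM} D. Wu, B. Yi, and I. R. Manchester, ``Control contraction metrics
on Lie groups,'' arXiv:2403.15264, 2024.
\bibitem{LQL} Y. L. Lo, L. Qian, and H. H. T. Liu, ``Neural robust control on Lie
groups using contraction methods,'' arXiv:2604.01448, 2026.
\bibitem{NE} G. N. Nair and R. J. Evans, ``Exponential stabilisability of
finite-dimensional linear systems with limited data rates,'' \emph{Automatica},
vol.~39, pp.~585--593, 2003.
\bibitem{Col} F. Colonius, ``Minimal bit rates and entropy for exponential
stabilization,'' \emph{SIAM J. Control Optim.}, vol.~50, pp.~2988--3010, 2012.
\bibitem{NEMM} G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran,
``Topological feedback entropy and nonlinear stabilization,'' \emph{IEEE Trans.
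Autom. Control}, vol.~49, pp.~1585--1597, 2004.
\bibitem{Kaw} C. Kawan, ``Control of chaos with minimal information transfer,''
arXiv:2003.06935, 2020.
\bibitem{DK} A. Da Silva and C. Kawan, ``Invariance entropy of hyperbolic control
sets,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~36, pp.~97--136, 2016.
\bibitem{LH} D. Liberzon and J. P. Hespanha, ``Stabilization of nonlinear systems
with limited information feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~50,
pp.~910--915, 2005.
\bibitem{CH} F. Colonius and B. Hamzi, ``Entropy for practical stabilization,''
arXiv:2009.08187, 2020.
\bibitem{MP} A. Matveev and A. Pogromsky, ``Observation of nonlinear systems via
finite capacity channels, Part II: Restoration entropy and its estimates,''
\emph{Automatica}, vol.~103, pp.~189--199, 2019.
\bibitem{BJ} G. O. Berger and R. M. Jungers, ``Worst-case topological entropy and
minimal data rate for state observation of switched linear systems,'' in
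\emph{Proc. HSCC}, 2020.
\bibitem{WM} R. Wang and I. R. Manchester, ``Continuous-time dynamic realization
for nonlinear stabilization via control contraction metrics,'' in \emph{Proc. Am.
Control Conf.}, 2020, pp.~1619--1624.
\bibitem{Mee} S. M. Meerkov, ``Principle of vibrational control: Theory and
applications,'' \emph{IEEE Trans. Autom. Control}, vol.~25, pp.~755--762, 1980.
\bibitem{CDI} H. Crauel, T. Damm, and A. Ilchmann, ``Stabilization of linear
systems by rotation,'' \emph{J. Differential Equations}, vol.~234,
pp.~412--438, 2007.
\bibitem{BMF} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg,
``Feedback stabilization over signal-to-noise ratio constrained channels,''
\emph{IEEE Trans. Autom. Control}, vol.~52, pp.~1391--1403, 2007.
\bibitem{KN} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential
Geometry}, vol.~I. Interscience, 1963.
\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the
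Geometric Viewpoint}. Springer, 2004.
\end{thebibliography}

\end{document}
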